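# Exactly Markov Discretizations of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discretizing the state space of a Markov decision process normally destroys the Markov property, so guarantees computed in the finite model hold only approximately. We show that this loss is avoidable and determine what avoiding it costs. Suppose the transition densities on $[0,1]^d$ are positive and analytic. Then every sufficiently fine grid can be made *exactly* Markov, under all policies and for all time, by relabelling states online inside arbitrarily small windows on the cell boundaries. The least number of states at resolution $\varepsilon$ is $(1+o(1))\varepsilon^{-d}$, the same as for a plain grid. Exactness survives perturbation of the model, so an exact model can be learned from a simulator. This takes $\varepsilon^{-\Theta(\Lambda)}$ samples, where $\Lambda$ is a logarithmic condition number of the densities. The regularity requirement is sharp: a Denjoy–Carleman smoothness class guarantees exact abstractions if and only if it is quasianalytic. For the doubling map with weak $\alpha$-stable noise, they exist at all resolutions if and only if $\alpha\ge1$.

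## 1 Introduction

A safety guarantee for a reinforcement learning agent is usually computed in a finite abstraction of its environment, and it is only as reliable as that abstraction. When states are grouped into cells, the sequence of visited cells is in general not a Markov decision process (MDP), because the past reveals where in its cell the state lies. A finite model that ignores this makes a small error at every step. Over a long run these errors can dominate the probability of the rare failure that one wanted to bound. Markov representations are therefore a standing goal in reinforcement learning (Hutter 2009; Allen et al. 2021).

Bisimulation gives abstractions with no such error (Givan, Dean, and Greig 2003), but a continuous system rarely has a finite bisimulation quotient. Bisimulation metrics bound the error, with a dependence on the horizon (Ferns, Panangaden, and Precup 2004). Amortila et al. (2019) proposed a stronger guarantee. Their *temporally extended (TE) metrics* ask for a coupling that keeps two processes within $\varepsilon$ of each other forever. They sought abstractions that are formally safe and need no model of the environment. They also observed that TE metrics are discontinuous in the transition probabilities, which makes learning look impossible.

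Related guarantees have been obtained under structural assumptions. Approximately bisimilar finite models (Girard and Pappas 2007) exist for incrementally stable stochastic systems (Zamani et al. 2014). Discretization error can also be cancelled by the control input when the system is sufficiently actuated (Badings et al. 2023). In general one allows the coupling to fail with some probability at each step (Haesaert, Soudjani, and Abate 2017), or replaces transition probabilities by intervals (Lahijanian, Andersson, and Belta 2015). Exact finite descriptions are known when the transition operator has a suitable finite-dimensional invariant subspace (Rogers and Pitman 1981; Bollt et al. 2008; Kurtz and Swanson 2021). Such a subspace need not locate the state to a prescribed accuracy.

We keep the guarantee of Amortila et al. and let the coupling depend on the abstract history. We call the result an *exact abstraction*, and make three contributions.

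1. **Size.** For positive analytic densities, a grid with one state per cell is an exact abstraction. This is optimal, including the leading constant.
2. **Samples.** All nearby models on that grid are exact too. An exact model can be learned with polynomially many samples in $1/\varepsilon$, and we determine the degree up to a constant factor.
3. **Threshold.** Smoothness and positivity do not suffice. The dividing line is quasianalyticity.

Section 2 fixes notation. Section 3 defines exact abstractions and characterizes them by liftings. Section 4 treats size and samples. Section 5 locates the threshold and compares exact abstractions with quantitative bisimulations. Section 6 discusses limitations.

## 2 Background

An MDP $\mathcal M$ has a compact metric state space $(\mathcal S,\delta)$, a start state $x_0$, a finite action set $\mathcal A$ and Borel transition kernels $p_a(x)\in\mathcal D(\mathcal S)$. Its rewards $r(x,a)$ lie in $[0,1]$ and its discount is $\gamma<1$. We write $p_a(x,z)$ for a transition density. For a function $\phi$ and a signed measure $\nu$, put $P_a\phi(x)=\int\phi\,dp_a(x)$ and $\nu P_a=\int p_a(x)\,\nu(dx)$. We identify measures with their densities, and $\|\nu\|_1$ is the total variation norm.

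**Definition 2.1** (Finite model)**.** A *finite model* consists of a finite set $\hat{\mathcal S}$, a start state $i_0$, distributions $\hat p_a(i)\in\mathcal D(\hat{\mathcal S})$, and a nonempty Borel *cell* $B_i\subseteq\mathcal S$ for each $i$. Cells may overlap. The *resolution* is the largest diameter of a cell.

The next definition specializes the generalized bisimulations of Amortila et al. (2019) to the base relation $x\in B_i$.

**Definition 2.2** (Quantitative bisimulation)**.** A finite model is *bisimilar* to $\mathcal M$ if there is a relation $\mathcal U\subseteq\hat{\mathcal S}\times\mathcal S$ with $i_0\,\mathcal U\,x_0$ such that $i\,\mathcal U\,x$ implies:

1. $x\in B_i$;
2. for every $a$, some coupling of $\hat p_a(i)$ and $p_a(x)$ is concentrated on $\mathcal U$. Such a coupling is called a *lifting*.

**A simple example: the noisy doubling map** On the circle $\mathbb R/\mathbb Z$, with one action, let
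$$X_{t+1}=2X_t+\xi_t,\qquad \mathbb E\,e^{2\pi\mathrm i m\xi_t}=e^{-\sigma|m|^\alpha},$$
where the $\xi_t$ are independent, $\sigma>0$ and $0<\alpha\le2$. The noise is wrapped Gaussian for $\alpha=2$ and wrapped Cauchy for $\alpha=1$. Its density is positive and smooth for every $\alpha$, and analytic when $\alpha\ge1$. Each step doubles any rounding error. We will see that, for weak noise, no fine finite model is bisimilar to this system.

## 3 Exact Abstraction via Liftings

Given a measurable choice of liftings, a bisimulation lets one run the finite model alongside the environment without ever losing track of the state. We take this consequence as our definition.

An *encoder* outputs $I_0=i_0$. At each time $t\ge1$ it draws $I_t\in\hat{\mathcal S}$ from a distribution that depends measurably on $X_0,\dots,X_t$, on the earlier actions and on its earlier outputs. An *abstract policy* draws $A_t$ using only the abstract history $H_t=(I_0,A_0,\dots,I_t)$. The encoder cannot see the future or alter an action.

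**Definition 3.1** (Exact abstraction)**.** A finite model is an *exact abstraction* of $\mathcal M$ if there is an encoder such that, for every abstract policy and every $t$, almost surely:

1. $X_t\in B_{I_t}$;
2. $\Pr(I_{t+1}=j\mid H_t,A_t)=\hat p_{A_t}(I_t)(j)$ for all $j$.

An agent behind the encoder faces a finite MDP with no misspecification. Exactness also has a coinductive description, in which abstract states are related to distributions.

**Definition 3.2** (Belief simulation)**.** A relation $\mathcal U\subseteq\hat{\mathcal S}\times\mathcal D(\mathcal S)$ is a *belief simulation* if it relates $i_0$ to the point mass at $x_0$, and $i\,\mathcal U\,b$ implies:

1. $b(B_i)=1$;
2. for every $a$, we can write $bP_a=\sum_j\hat p_a(i)(j)\,b_j$ with $j\,\mathcal U\,b_j$ whenever $\hat p_a(i)(j)>0$.

**Theorem 3.1.** A finite model is an exact abstraction if and only if it admits a belief simulation.

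All proofs are in the Appendix. Theorem 3.1 is a tool assembled from known ideas. Relations between states and distributions go back to Segala (1995). The case of one belief per state is the intertwining of Rogers and Pitman (1981), and our encoder follows Diaconis and Fill (1990).

Pick $x_i\in B_i$ and give the model the rewards $r(x_i,a)$. Definition 3.1 immediately yields the following.

**Corollary 3.1.1.** Take an exact abstraction of resolution $\varepsilon$ and any abstract policy $\pi$.

1. Let $G$ and $Z$ be Borel sets. The probability in $\mathcal M$ of reaching $G$ while avoiding $Z$ is at least the probability in the model of reaching a cell inside $G$ while avoiding all cells that meet $Z$.
2. If the rewards are $L$-Lipschitz, then $|V^\pi(x_0)-\hat V^\pi(i_0)|\le L\varepsilon/(1-\gamma)$.

The first bound has no additive error, so it remains useful for arbitrarily rare events.

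## 4 Exactly Markov Grids

Let $\mathcal S=[0,1]^d$ with the maximum norm. Fix $w>0$, and let $\Omega\subset\mathbb C$ be the open $w$-neighbourhood of $[0,1]$. In this section and its proofs, $C$ and $c$ are positive constants depending only on $d$ and $w$.

**Definition 4.1** (Analytic MDP)**.** For $\Lambda\ge1$, an MDP is *$\Lambda$-analytic* if, for every $a$:

1. $p_a\ge e^{-\Lambda}$ on $\mathcal S\times\mathcal S$, and $p_a(x,\cdot)$ is $e^\Lambda$-Lipschitz for each $x\in\mathcal S$;
2. each $p_a(\cdot,z)$ extends holomorphically to $\Omega^d$, with modulus at most $e^\Lambda$.

Every MDP whose densities are positive and real-analytic on $\mathcal S\times\mathcal S$ qualifies for some $w$ and $\Lambda$. The underlying dynamics may be unstable or chaotic.

### 4.1 Size

Partition $\mathcal S$ into $n^d$ cubes $Q_v$ of side $h=1/n$, and fix $\zeta\in(0,1/4]$. At the centre of each face $f$ shared by two cubes, place a *window* $W_f$, a cube of side $\zeta h$. Let $B_v$ be $Q_v$ together with the windows on its faces. A *grid model* has one state for each $B_v$, and a start state with cell $\{x_0\}$ that is never re-entered. Its resolution is at most $(1+\zeta)h$.

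**Theorem 4.1.** Let $n\ge n_0(d,w,\Lambda,\zeta)$. Every $\Lambda$-analytic MDP has a grid model that is an exact abstraction. So is every grid model whose transition probabilities are within $n^{-C\Lambda}$ of that one. At times $t\ge1$, the encoder outputs the cube containing the state unless the state lies in a window.

The proof has two steps. First, mass is exchanged through the windows so that the conditional law within each cell has prescribed moments. This leaves a tiny error, which unstable dynamics would amplify. Second, we use analytic continuation to make a signed measure inside a window imitate the effect of a global one. The error can then be divided so that every cell inherits, in effect, a copy of the whole error. The whole error contracts, because the system mixes.

**Corollary 4.1.1.** For a $\Lambda$-analytic MDP, the least number of states in an exact abstraction of resolution at most $\varepsilon$ is $(1+o(1))\varepsilon^{-d}$ as $\varepsilon\to0$. If the rewards are Lipschitz, an optimal policy of the grid model loses $O(\varepsilon)/(1-\gamma)$ against the best policy of $\mathcal M$, with a constant independent of $\gamma$.

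### 4.2 Samples

A *simulator* returns an independent draw from $p_a(x)$ for any requested $(x,a)$. The learner knows $d$, $w$, $\Lambda$ and $x_0$, but not the densities.

**Theorem 4.2.** Let $\varepsilon\le\varepsilon_0(d,w,\Lambda)$.

1. With $|\mathcal A|\,\varepsilon^{-C\Lambda}\log(2|\mathcal A|/\delta_0)$ simulator calls, one can produce a grid model of resolution at most $\varepsilon$ that is exact with probability at least $1-\delta_0$.
2. On the same event, its encoder can be run without error using only the simulator, with almost surely finitely many further calls per step.
3. Let $\Lambda\ge C$. Suppose a learner outputs, for every two-action $\Lambda$-analytic MDP, a finite model of resolution at most $\varepsilon$ that is exact with probability at least $3/4$. Then it makes at least $\varepsilon^{-c\Lambda}$ calls in the worst case.

The failure probability $\delta_0$ is paid once, at training time, and does not grow with the length of the run. The lower bound applies to models of any size, with cells of any shape.

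## 5 The Threshold for Exact Abstraction

### 5.1 Unique Continuation

For existence alone, analyticity can be weakened. Say that $\mathcal M$ has *unique continuation* if every function $\sum_aP_a\psi_a$, with each $\psi_a$ bounded and measurable, that vanishes on a nonempty open set vanishes everywhere.

**Theorem 5.1.** Let $\mathcal S$ be connected. Suppose $\mathcal M$ has continuous positive densities with respect to a probability measure of full support, and has unique continuation. Then it has exact abstractions of arbitrarily small resolution.

Let $(M_k)$ be log-convex, with $M_0=1$ and $M_k\ge k!$. The *Denjoy–Carleman class* $\mathcal C\{M_k\}$ consists of the smooth functions satisfying $|f^{(k)}|\le R^{k+1}M_k$ for all $k$ and some $R$. We use the Denjoy–Carleman theorem (Hörmander 1990, Theorems 1.3.5 and 1.3.8):

- If $\sum_kM_k/M_{k+1}=\infty$, a function of the class on an interval that vanishes on an open subinterval is zero. The class is then called *quasianalytic*.
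- Otherwise, the class contains probability densities with arbitrarily small support.

An MDP on a compact interval is *of class* $\mathcal C\{M_k\}$ if its densities are smooth and positive, and obey these bounds in $x$ uniformly in $z$.

**Theorem 5.2.** Every MDP of class $\mathcal C\{M_k\}$ has exact abstractions of arbitrarily small resolution if and only if the class is quasianalytic.

### 5.2 Comparison with Quantitative Bisimulation

**A simple example revisited** The noisy doubling map separates exact abstraction from bisimulation. It also exhibits the threshold with a single action.

**Theorem 5.3.** For each $\alpha\in(0,2]$ and all sufficiently small $\sigma>0$, the following hold from any start state.

1. No finite model of sufficiently small resolution is bisimilar to the noisy doubling map.
2. Exact abstractions of arbitrarily small resolution exist if and only if $\alpha\ge1$.

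Our obstructions to exactness share one cause. If test functions can be reproduced locally from smaller test functions one step later, then the abstract state determines the belief. The encoder is left with no room to store an error.

## 6 Discussion

For analytic systems, the infinite-horizon guarantee behind TE metrics can be met by a finite model as small as an ordinary grid. The guarantee is stable under perturbation of that model, and hence learnable, without allowing the coupling any probability of failure. Outside the quasianalytic classes, it can be unattainable with any number of states.

The results have limits. The densities must be positive, which excludes noise confined to a small neighbourhood. The threshold $n_0$ from our proof is at least exponential in $\Lambda$. The encoder keeps a belief, and we give no useful bound on its number of simulator calls per step. The guarantee is also one-sided: abstract policies are implemented exactly, while general policies of $\mathcal M$ are compared only in value. An efficient simulator-based encoder is the most useful next step.

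# A Proofs

## A.1 Belief simulations

*Proof of Theorem 3.1.* Suppose an encoder exists. Run it with independent uniform actions. For each abstract history $H$ of positive probability, let $b_H$ be the conditional law of the current state. Relate the last state $i$ of $H$ to $b_H$. Then $b_H(B_i)=1$, and conditioning on the next output gives $b_HP_a=\sum_j\hat p_a(i)(j)b_{Haj}$.

Conversely, a belief simulation lets us choose such $b_H$ recursively, for the countably many histories possible in the model. After history $H$ and action $a$, output $j$ with probability
$$\hat p_a(i)(j)\,\frac{db_{Haj}}{d(b_HP_a)}(X_{t+1}).$$
These numbers sum to one almost everywhere. Assume inductively that $X_t$ has law $b_H$ given $H_t=H$. The action is conditionally independent of $X_t$, so $X_{t+1}$ has law $b_HP_a$ given $(H,a)$. The conditional joint law of $(I_{t+1},X_{t+1})$ is therefore $\hat p_a(i)(j)\,b_{Haj}(dz)$. This gives both conditions and continues the induction. □

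## A.2 The grid construction

The notation $O_*(\cdot)$ hides constants depending on $d,w,\Lambda,\zeta$ and on the integers $k,K$ below, but not on $h$.

Let $\kappa_v$ equal $1/2$ on the windows of $Q_v$, equal $1$ on the rest of $Q_v$, and vanish elsewhere. The windows are disjoint and are bisected by their faces. Hence $\sum_v\kappa_v=1$ and $\int\kappa_v=h^d$. Put $\beta_v=\kappa_v/h^d$, let $\beta_{i_0}$ be the point mass at $x_0$, and let $x_v$ be the centre of $Q_v$.

A *transfer* is a family $\mathbf t=(t_f)$ of bounded functions, with $t_f$ supported in $W_f$. Let $(\operatorname{div}\mathbf t)_v$ be the sum of $t_f$ over the upper faces of $Q_v$ minus the sum over its lower faces. It is supported in $B_v$, and $\sum_v(\operatorname{div}\mathbf t)_v=0$.

Let $\mathcal H$ be the set of holomorphic functions on $\Omega^d$ bounded by $1$, and put $|\nu|_{\mathcal H}=\sup_{\phi\in\mathcal H}|\nu(\phi)|$.

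**Lemma A.1** (Matching moments)**.** Let $n\ge K+3$. There are linear maps taking a bounded measurable function $q$ to numbers $\pi_v(q)$ and a transfer $\mathbf t^0(q)$ such that
$$\kappa_vq+(\operatorname{div}\mathbf t^0)_v-\pi_v\beta_v$$
annihilates all polynomials of degree at most $K$, for every $v$. Moreover $\sum_v\pi_v=\int q$, and
$$\|\mathbf t^0\|_\infty+\max_v|h^{-d}\pi_v-q(x_v)|=O_*\big(\max_u\operatorname{osc}_{B_u}q\big).$$

*Proof.* Write $\equiv$ for equality as functionals on the space $\Pi$ of these polynomials. For each $u$ put $r_u=\kappa_u(q-q(x_u))$, and choose a box $T_u$ of $(K+3)^d$ cubes containing $Q_u$.

For the central $(K+1)^d$ cubes of $T_u$, the functions $\kappa_v$ are translates of a single function $\kappa$. They span the dual of $\Pi$. Indeed, if they all annihilate $\phi\in\Pi$, then the polynomial $y\mapsto\int\kappa(x)\phi(x+y)\,dx$ vanishes on a grid with $K+1$ points per side, so it is zero. Its top-degree part is a positive multiple of that of $\phi$, so $\phi=0$.

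Thus $r_u\equiv\sum_{v\in T_u}\lambda_{uv}\kappa_v$, with only central cubes used. The functionals $\lambda_{uv}\kappa_v-\mathbb 1_{v=u}r_u$ sum to zero over $T_u$. Routing them along a spanning tree of $T_u$ writes them as the divergence of functionals attached to faces. Every functional on $\Pi$ is represented by a polynomial density on any given window. We obtain a transfer $\mathbf t^u$ with
$$(\operatorname{div}\mathbf t^u)_v\equiv\lambda_{uv}\kappa_v-\mathbb 1_{v=u}r_u.$$

After translating and rescaling to $h=1$, these choices can be made by one of finitely many linear maps on the dual of $\Pi$. So $\lambda_{uv}$ and $\mathbf t^u$ are $O_*(\|r_u\|_\infty)$. Each cube lies in $O_*(1)$ of the boxes. Take $\mathbf t^0=\sum_u\mathbf t^u$ and $\pi_v=h^d(q(x_v)+\sum_u\lambda_{uv})$. Testing against the constant $1$ gives $\sum_v\pi_v=\int q$. □

The next lemma uses the classical contour formula for interpolation (Walsh 1935).

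**Lemma A.2** (Imitation inside a window)**.** There is $\vartheta=\vartheta(w)<1$ with the following property. For $k\ge1$ put $\eta=Ck\vartheta^k$. For each window there is a linear, mass-preserving map $A_f$, from signed measures on $\mathcal S$ to densities supported in $W_f$, such that
$$\|A_f\nu\|_\infty=O_*(h^{-dk})\|\nu\|_1,\qquad |A_f\nu-\nu|_{\mathcal H}\le\eta\|\nu\|_1.$$
If $f$ and $f'$ are opposite faces of a cube, then also $|A_f\nu-A_{f'}\nu|_{\mathcal H}\le\eta h\|\nu\|_1$.

*Proof.* Take an ellipse $\Gamma\subset\Omega$ that surrounds $[0,1]$ and is symmetric about $\mathbb R$. Let $\Phi$ map its interior conformally onto the unit disc, with real values on $\mathbb R$. It extends analytically across $\Gamma$. For $u\in[0,1]$ put
$$g_u(y)=\frac{\Phi(y)-\Phi(u)}{1-\Phi(u)\Phi(y)}.$$
Then $|g_u|=1$ on $\Gamma$. By compactness, $|\partial_ug_u|\le C$ on and inside $\Gamma$, and for $x\in[0,1]$,
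$$|g_u(x)|\le\vartheta<1,\qquad c|x-u|\le|g_u(x)|\le C|x-u|.$$

Let $\ell=\zeta h$ and $G_s=\prod_{m=1}^kg_{s+m\ell/(2k)}$. For $s\in[0,1-\ell/2]^d$, $x\in\mathcal S$ and $\phi\in\mathcal H$, define
$$R_s\phi(x)=\frac1{(2\pi\mathrm i)^d}\oint_{\Gamma^d}\phi(y)\prod_{l=1}^d\Big(1-\frac{G_{s_l}(x_l)}{G_{s_l}(y_l)}\Big)\frac{dy_l}{y_l-x_l}.$$
Each ratio has modulus at most $\vartheta^k$, and its $s_l$-derivative has modulus at most $Ck\vartheta^{k-1}$. By Cauchy's formula, $R_s\phi(x)-\phi(x)$ and its gradient in $s$ are bounded by $Ck\vartheta^k$. The same bounds hold with $R_s$ replaced by
$$\tilde R_s\phi(x)=R_s\phi(x)+(1-R_s1(x))\,\phi(s),$$
which also reproduces constants.

By the residue theorem, $R_s\phi(x)$ is a combination of the values of $\phi$ at the nodes $u=s+m\ell/(2k)$, where $m\in\{1,\dots,k\}^d$. The weights are the real numbers
$$\prod_l\frac{G_{s_l}(x_l)}{G_{s_l}'(u_l)(x_l-u_l)}=O_*(h^{-d(k-1)}).$$
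So $\phi\mapsto\tilde R_s\phi(x)$ is a signed measure on $k^d+1$ points, each a fixed translate of $s$.

If $W_f=y_f+[0,\ell]^d$, define $A_f\nu$ by averaging this measure over uniform $s\in y_f+[0,\ell/2]^d$ and integrating against $\nu(dx)$. The result is supported in $W_f$, with density $O_*(h^{-dk})\|\nu\|_1$. The error bound gives the second estimate. The gradient bound gives the third, because opposite windows are translates by $h$. □

**Lemma A.3** (Sharing an error)**.** Let $\hat\pi$ be a probability vector with $\hat\pi_v\le2e^\Lambda h^d$, and let $g$ be bounded and measurable. There is a transfer $\mathbf t^1$, linear in $g$, with $\|\mathbf t^1\|_\infty=O_*(h^{-dk})\|g\|_\infty$, such that each
$$E_v=\kappa_vg+(\operatorname{div}\mathbf t^1)_v-\hat\pi_vg$$
has mass zero and satisfies $|E_v|_{\mathcal H}\le12d\eta e^\Lambda h^d\|g\|_\infty$.

*Proof.* The measures $D_v=(\hat\pi_v-\kappa_v)g$ sum to zero, and $\|D_v\|_1\le\Delta:=3e^\Lambda h^d\|g\|_\infty$. Let $\mathsf M_l$ average over the $l$-th coordinate of the index $v$, and put
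$$D^l=(\mathsf M_1\cdots\mathsf M_{l-1}-\mathsf M_1\cdots\mathsf M_l)D.$$
Then $D=\sum_lD^l$ and $\|D^l_v\|_1\le2\Delta$. Also, $D^l$ sums to zero along each row of cubes in direction $l$.

For a face $f$ normal to direction $l$, let $F_f$ be the sum of $D^l_v$ over the cubes below $f$ in its row. Then $\|F_f\|_1\le2\Delta/h$. If $f$ and $f'$ are the upper and lower faces of $Q_v$ in that direction, then $F_f-F_{f'}=D^l_v$. On the boundary of $\mathcal S$ we have $F=0$.

Set $t^1_f=A_fF_f$. The contribution of direction $l$ to $E_v$ is
$$A_fF_f-A_{f'}F_{f'}-D_v^l=(A_f-I)D^l_v+(A_f-A_{f'})F_{f'}.$$
At the end of a row it is just $(A-I)D^l_v$, where $A$ is the map for the one existing window. In both cases it has mass zero and $\mathcal H$-norm at most $4\eta\Delta$. Summing over $l$ finishes the proof. □

*Proof of Theorem 4.1.* Choose $k\le C\Lambda$ so that $24d\eta e^{5\Lambda}\le e^{-\Lambda}/2$. Set
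$$K=dk+1,\qquad\tau=h^K,\qquad\theta=h^{2d+1}\tau.$$

*The model.* For each $i$ and $a$, the density $q=\beta_iP_a$ is $e^\Lambda$-Lipschitz, with values in $[e^{-\Lambda},e^\Lambda]$. By Lemma A.1, $\pi(q)$ is a probability vector for small $h$. These vectors define a grid model. We prove exactness of every grid model satisfying
$$\|\hat p_a(i)-\pi(\beta_iP_a)\|_\infty\le\theta\quad\text{for all }i,a.\tag{1}$$
For small $h$, all its probabilities of moving to grid states lie in $[e^{-\Lambda}h^d/2,\ 2e^\Lambda h^d]$.

*The relation.* Put $N(g)=\max\{\|g\|_1,e^{-2\Lambda}\|g\|_\infty\}$. If $g$ has mass zero, subtracting $e^{-\Lambda}$ from the kernel shows that $\|gP_a\|_1\le(1-e^{-\Lambda})\|g\|_1$. Also $\|gP_a\|_\infty\le e^\Lambda\|g\|_1$. So, for such $g$ and for every signed measure $\nu$,
$$N(gP_a)\le(1-e^{-\Lambda})N(g),\qquad N(\nu P_a)\le e^\Lambda|\nu|_{\mathcal H}.\tag{2}$$
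Declare $i\,\mathcal U\,b$ when $b(B_i)=1$ and $N((b-\beta_i)P_a)\le\tau$ for all $a$. This includes the starting pair. We verify the lifting condition.

*The successor beliefs.* Fix $i\,\mathcal U\,b$ and $a$. Put $q=\beta_iP_a$, $g=bP_a-q$, $\pi=\pi(q)$ and $\hat\pi=\hat p_a(i)$. Take $\mathbf t^0$ from Lemma A.1 and $\mathbf t^1$ from Lemma A.3. Route the masses $\hat\pi_v-\pi_v$ along a fixed spanning tree, using constant densities on the windows. This gives a transfer $\mathbf t^2$ such that $(\operatorname{div}\mathbf t^2)_v$ has mass $\hat\pi_v-\pi_v$ and $\|t_f^2\|_1\le h^{-d}\theta$.

Each of the three transfers is uniformly $O_*(h)$. For small $h$, their sum $\mathbf t$ therefore has $\|\mathbf t\|_\infty\le e^{-\Lambda}/4$. Define
$$\hat\pi_vb_v=\kappa_v\,bP_a+(\operatorname{div}\mathbf t)_v.\tag{3}$$
Since $bP_a\ge e^{-\Lambda}$, each $b_v$ is nonnegative. It is supported in $B_v$, and $\sum_v\hat\pi_vb_v=bP_a$.

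*Invariance.* Rearranging (3) gives
$$\hat\pi_v(b_v-\beta_v-g)=\big[\kappa_vq+(\operatorname{div}\mathbf t^0)_v-\pi_v\beta_v\big]+E_v+\big[(\operatorname{div}\mathbf t^2)_v-(\hat\pi_v-\pi_v)\beta_v\big].$$
All three terms have mass zero, so $b_v$ is a probability measure.

The first term lives in $B_v$, has total variation $O_*(h^d)$, and annihilates polynomials of degree at most $K$. By Taylor's theorem, its $\mathcal H$-norm is $O_*(h^{d+1}\tau)$. The third has total variation $O_*(h^{-d}\theta)=O_*(h^{d+1}\tau)$. For the second, use Lemma A.3 with $\|g\|_\infty\le e^{2\Lambda}\tau$. Dividing by $\hat\pi_v$ and applying (2) gives, for every action $a'$,
$$N((b_v-\beta_v)P_{a'})\le(1-e^{-\Lambda})\tau+24d\eta e^{5\Lambda}\tau+O_*(h)\tau\le\tau$$
when $h$ is small. Thus $v\,\mathcal U\,b_v$, and Theorem 3.1 applies.

By (3), the encoder rounds plainly outside the windows. At $z\in W_f$, it chooses the cube below $f$ with probability
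$$\tfrac12+t_f(z)/(bP_a)(z)\in[\tfrac14,\tfrac34].\tag{4}$$
□

*Proof of Corollary 4.1.1.* The density of $X_1$ is positive, so the cells of an exact abstraction cover almost all of $\mathcal S$. Each has volume at most $\varepsilon^d$, which gives the lower bound. For the upper bound take $n=\lceil(1+\zeta)/\varepsilon\rceil$, and let $\varepsilon\to0$ and then $\zeta\to0$.

Bellman's equation gives $\operatorname{osc}V^*\le1+(1-e^{-\Lambda})\operatorname{osc}V^*$, so $\operatorname{osc}V^*\le e^\Lambda$. For $x\in B_i$, Lemma A.1 and (1) give $\|p_a(x)-\sum_v\hat p_a(i)(v)\beta_v\|_1=O_*(h)$. Hence $i\mapsto\beta_i(V^*)$ solves the optimality equation of the model up to an error $L\varepsilon+O_*(h)$. It is therefore within $(L\varepsilon+O_*(h))/(1-\gamma)$ of $\hat V^*$. Now apply Corollary 3.1.1. □

## A.3 Learning

*Proof of Theorem 4.2(1).* Take $\zeta=1/4$ and $n=\lceil2/\varepsilon\rceil$. We can sample from $q=\beta_iP_a$ by drawing $x\sim\beta_i$ and calling the simulator. Form a histogram $\tilde q$ with mesh $1/\lceil2e^\Lambda/\theta\rceil$. Its bias is at most $\theta/2$.

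Use $O_*(\theta^{-2d-2}\log(2|\mathcal A|/(\theta\delta_0)))$ samples for each pair $(i,a)$. By Hoeffding's inequality and a union bound, $\|\tilde q-q\|_\infty\le\theta$ for all pairs with probability at least $1-\delta_0$. Output $\hat p_a(i)=\pi(\tilde q)$. By Lemma A.1, its entries sum to one and differ from those of $\pi(q)$ by $O_*(h^d\theta)\le\theta$. They are therefore positive, and (1) holds. Finally, $\theta\ge\varepsilon^{C\Lambda}$. □

*Proof of Theorem 4.2(2).* We adapt the Bernoulli factory of Keane and O'Brien (1994). Fix the model, and let $\mathcal K$ be the set of $\Lambda$-analytic kernels for which (1) holds. By the theorems of Arzelà–Ascoli and Montel, $\mathcal K$ is compact in the uniform norm.

Fix a history, an action and a window, and write $G_0(p,z)$ for the probability (4). The transfers are bounded linear functions of $q$, $g$ and $\hat\pi-\pi(q)$. By induction on the history, $G_0$ is continuous in $p\in\mathcal K$, uniformly in $z$.

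Kernels in $\mathcal K$ are uniformly Lipschitz in both variables. Take histograms at a fine grid of points $x$, and choose the best fit in a fine finite net of $\mathcal K$. This gives estimators $\tilde p_m\in\mathcal K$ that use $m$ calls and converge in probability to $p$, uniformly over $\mathcal K$. Put $T_mG(p,z)=\mathbb E_pG(\tilde p_m,z)$. If $G$ is bounded and has the continuity above, then so does $T_mG$, and $T_mG\to G$ uniformly.

Recursively choose $m_j$ with $|T_{m_j}G_j-G_j|\le2^{-j-3}$, and put $G_{j+1}=2G_j-T_{m_j}G_j$. Then every $G_j$ takes values in $[0,1]$, and
$$G_0=\sum_{j\ge0}2^{-j-1}T_{m_j}G_j.$$
The encoder draws $j$ with probability $2^{-j-1}$, makes $m_j$ fresh calls, and flips a coin of bias $G_j(\tilde p_{m_j},z)$. This realizes (4) exactly. □

All our obstructions to exactness use the following lemma.

**Lemma A.4** (Rigidity)**.** Let $\mathcal U$ and $\mathcal U'$ be belief simulations for one finite model and two MDPs, possibly equal, that share a kernel $P_a$. Let $\mathcal F$ be a uniformly bounded family of measurable functions, and let $0\le\lambda<1$. Suppose that on each cell, each $\phi\in\mathcal F$ is within $\omega$ of $\lambda P_a\psi+\mathrm{const}$ for some $\psi\in\mathcal F$. Then
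$$|b(\phi)-b'(\phi)|\le\frac{2\omega}{1-\lambda}\quad\text{whenever }i\,\mathcal U\,b,\ \ i\,\mathcal U'\,b',\ \ \phi\in\mathcal F.$$

*Proof.* Let $D<\infty$ be the supremum of the left side. The lifting condition gives
$$|(b-b')(\phi)|\le2\omega+\lambda\Big|\sum_j\hat p_a(i)(j)\,(b_j-b'_j)(\psi)\Big|\le2\omega+\lambda D.$$
Take the supremum. □

From here on, $\chi_m(x)=e^{2\pi\mathrm imx}$.

*Proof of Theorem 4.2(3).* It suffices to treat $d=1$, since further coordinates can be resampled uniformly. Let $N\ge4$ be an integer constant chosen below, and let $k=\lfloor c\Lambda\rfloor$. Let $F=\sum_{|m|<4k}(1-|m|/(4k))\chi_m\ge0$ be the Fejér kernel. Define two MDPs $\mathcal M_\pm$ by
$$p_1(x,z)=\tfrac12+\tfrac12F(z-Nx),\qquad p_2^\pm(x,z)=1\pm\varepsilon^k\cos2\pi z.$$
On $\Omega$ we have $|p_1|\le8ke^{8\pi kNw}$, and the Lipschitz constant in $z$ is $O(k^2)$. So both MDPs are $\Lambda$-analytic when $c$ is small. For $0<|m|\le2k$ we have $P_1\chi_m=\lambda_m\chi_{Nm}$ with $\lambda_m\ge1/4$.

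Put $[\phi]=\sum_m|m|^{1/3}|\hat\phi(m)|$. Let $\mathcal F$ consist of the mean-zero trigonometric polynomials of degree at most $2k$ with $[\phi]\le1$.

For $|m|\le2k$ write $m/N=m_0+\rho$, with $m_0$ a nearest integer. Then $|m_0|\le2|m|/N$ and $|\rho|\le\min(1/2,|m|/N)$. Expand
$$\exp(\mathrm i\rho\arcsin s)=1+\sum_{j\ge1}a_js^j.$$
The Taylor coefficients of $\arcsin$ are $O(j^{-3/2})$. So it belongs to the Banach algebra of power series that are absolutely summable with weight $(1+j)^{1/3}$. It follows that $\sum_{j\ge1}(1+j)^{1/3}|a_j|\le C|\rho|$. Define
$$T_m(y)=\chi_{m_0}(y)\Big(1+\sum_{j=1}^ka_j\sin^j2\pi y\Big).$$
This has degree at most $2k$. With absolute constants,
$$[T_m]\le C(|m_0|^{1/3}+|\rho|)\le C(|m|/N)^{1/3},$$
$$|e^{2\pi\mathrm imy/N}-T_m(y)|\le C|2\pi y|^{k+1}\quad\text{for }|y|\le1/4.$$

Given $\phi\in\mathcal F$ and a point $x_*$ of a cell, put $T(y)=\sum_m\hat\phi(m)\chi_m(x_*)T_m(y-Nx_*)$. On that cell,
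$$|\phi(x)-T(Nx)|\le\omega:=C(2\pi N\varepsilon)^{k+1}.$$
Also $[T]\le CN^{-1/3}$, which is at most $1/8$ for a suitable $N$. Define a mean-zero $\psi$ by $\hat\psi(m)=2\hat T(m)/\lambda_m$ for $0<|m|\le2k$. Then $\psi\in\mathcal F$ and $T(Nx)=\frac12P_1\psi(x)+\mathrm{const}$.

Suppose one model were exact for both MDPs. Apply the lifting condition to action 2 at the start state, and then Lemma A.4 to $\chi_1\in\mathcal F$:
$$\varepsilon^k=|P_2^+\chi_1(x_0)-P_2^-\chi_1(x_0)|\le4\omega.$$
This is false for small $\varepsilon$. The sets of correct outputs for $\mathcal M_+$ and $\mathcal M_-$ are thus disjoint, so the learner's two output laws are at total variation distance at least $1/2$. The two answers to any call can be coupled to differ with probability at most $\varepsilon^k$. At least $\varepsilon^{-k}/2$ calls are needed. □

## A.4 The threshold

*Proof of Theorem 5.1.* Let $m$ be the reference measure, and let $c\in(0,1)$ be a lower bound for the densities. Write $\nu\mathbf P=(\nu P_a)_a\in L^1(m)^{\mathcal A}$, with the maximum of the $L^1$ norms.

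*Local imitation.* Let $O$ be open and nonempty, and let $\eta>0$. We claim that there is an $L$ such that every signed measure $\nu$ has a substitute $\nu'$ of the same mass, supported in $O$, with
$$\|\nu'\|_\infty\le L\|\nu\|_1,\qquad\|(\nu'-\nu)\mathbf P\|\le\eta\|\nu\|_1.$$
This is the familiar duality between unique continuation and approximate controllability (Lions 1988). Suppose a functional $(\psi_a)\in L^\infty(m)^{\mathcal A}$ annihilates $g\mathbf P$ for every bounded $g$ supported in $O$. Then the continuous function $\sum_aP_a\psi_a$ vanishes on $O$, and hence everywhere. By Hahn–Banach, every $\nu\mathbf P$ is a limit of such $g\mathbf P$.

The set $\{\nu\mathbf P:\|\nu\|_1\le1\}$ is totally bounded, so finitely many $g$ achieve accuracy $\eta/2$ on it. The masses then differ by at most $\eta/2$. Adding a multiple of $m(\cdot\mid O)$ corrects this and proves the claim.

*The model.* Cover $\mathcal S$ by nonempty open sets $B_1,\dots,B_n$ of small diameter, and put $\kappa_v=\mathbb 1_{B_v}/\sum_u\mathbb 1_{B_u}$. Their intersection graph is connected. Fix a rooted spanning tree of it. Put $\pi_*=c\min_vm(B_v)/n$ and $\eta=c\pi_*/(2n)$. Choose $L$ to serve every intersection of a cell with its parent, and set $\tau=c/(n^2L)$.

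Take a finite set $\mathcal N$ of distributions whose images under $\mathbf P$ are $c\tau/2$-dense among the images of all distributions. The states are the pairs $(v,\beta)$ with $\beta\in\mathcal N$ and cell $B_v$. The start state has cell $\{x_0\}$, and its $\beta$ is the point mass.

From a state carrying $\beta$, under action $a$, put $q=\beta P_a$ and $\pi_v=q(\kappa_v)\ge\pi_*$. Move with probability $\pi_v$ to $(v,\beta_v)$, where $\beta_v\in\mathcal N$ satisfies $\|(\beta_v-\kappa_vq/\pi_v)\mathbf P\|\le c\tau/2$.

*The relation.* Relate a state carrying $\beta$ to every $b$ on its cell with $\|(b-\beta)\mathbf P\|\le\tau$. Given such a $b$ and an action $a$, put $g=bP_a-q$ and $D_v=(\pi_v-\kappa_v)g$. Let $F_v$ be the sum of $D_u$ over the subtree rooted at $v$. Then $\|F_v\|_1\le\tau$, and $F_v=0$ at the root. Let $F'_v$ be its substitute in the intersection of $B_v$ with its parent, and zero at the root. Define
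$$\pi_vb_v=\kappa_v\,bP_a+F'_v-\sum_{u\text{ child of }v}F'_u.$$

The correction is supported in $B_v$ and bounded by $nL\tau=c/n$, so $b_v\ge0$. The corrections cancel in the sum, so $\sum_v\pi_vb_v=bP_a$. Replacing every $F'$ by $F$ would turn the right side into $\kappa_vq+\pi_vg$. Hence $b_v$ has mass one, and
$$\|(b_v-\beta_v)\mathbf P\|\le\frac{c\tau}2+\|g\mathbf P\|+\frac{n\eta\tau}{\pi_*}\le\frac{c\tau}2+(1-c)\tau+\frac{c\tau}2=\tau.$$
The relation is a belief simulation. □

*Proof of Theorem 5.2.* Differentiating under the integral shows that $\sum_aP_a\psi_a$ lies in the class. If the class is quasianalytic, Theorem 5.1 applies.

Otherwise we build a counterexample on $[-1,1]$. For small $s>0$, choose an even probability density $\varphi$ in the class, supported in $[-s/8,s/8]$. Put
$$\phi_1(x)=x,\quad\phi_2=\varphi*|\cdot|,\quad u_2=\varphi*\operatorname{dist}(\cdot,4s\mathbb Z),\quad u_1=u_2(\cdot+s).$$
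The functions $u_1,u_2$ lie in the class and take values in $[0,2s]$.

Let $J$ be an interval of length at most $s/2$. It meets the $s/8$-neighbourhood of at most one point of $s\mathbb Z$. So one of $u_1,u_2$ is affine on $J$, with slope $\pm1$. If $J$ meets $[-s/8,s/8]$, then $\phi_2=u_2$ on $J$. Otherwise $\phi_2=\pm\phi_1$ on $J$. In all cases, each $\phi_l$ equals some $\pm u_{l'}+\mathrm{const}$ on $J$.

Let $g_1(z)=3z/2$, and let $g_2$ be the multiple of $3z^2-1$ with $\int g_2\phi_2=1$. It stays bounded as $s\to0$, because $\int(3z^2-1)|z|\,dz=1/2$. We have $\int g_l=0$ and $\int g_l\phi_{l'}=\mathbb 1_{l=l'}$. With $\psi_k(x)=\cos(k\pi(x+1)/2)$, define
$$p_1(x,z)=\frac{e^z}{2\sinh1}+2\sum_{l=1}^2u_l(x)g_l(z),\qquad p_2(x,z)=\frac12+\sum_{k\ge1}4^{-k^2}\psi_k(x)\psi_k(z).$$
For small $s$, both are positive densities in the class, and $P_1\phi_l=2u_l+\mathrm{const}$.

Suppose there is an exact abstraction of resolution at most $s/2$. Apply Lemma A.4 with $\mathcal F=\{\pm\phi_1,\pm\phi_2\}$, $\lambda=1/2$ and $\omega=0$. The mean of a belief is then a function of its abstract state. Play action 1 once and action 2 thereafter. By the Cayley–Hamilton theorem for the matrix $\hat p_2$, the sequence $\mathbb EX_{1+t}$ satisfies a linear recurrence with some characteristic polynomial $R\ne0$.

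On the other hand, with $q=p_1(x_0,\cdot)$,
$$\mathbb EX_{1+t}=\sum_{k\text{ odd}}a_k4^{-k^2t},\qquad a_k=-\frac8{k^2\pi^2}\int q\psi_k.$$
The odd part of $q$ is a nonzero multiple of $\sinh z$ plus a linear function. This is not a trigonometric polynomial, so infinitely many $a_k$ are nonzero. The recurrence says that $\sum_ka_kR(4^{-k^2})4^{-k^2t}=0$ for all $t\ge1$. Letting $t\to\infty$ shows, one term at a time, that every $a_kR(4^{-k^2})$ vanishes. So $R$ has infinitely many roots, a contradiction. □

*Proof of Theorem 5.3(1).* Take $\sigma<\log2$ and a resolution $\varepsilon<1/2$ with $2e^{-\sigma}\cos\pi\varepsilon>1$. Given a bisimulation, let $D$ be the supremum of $|\chi_1(x)-\chi_1(y)|$ over points related to a common abstract state. For such points, the two liftings give
$$D\ge|P\chi_1(x)-P\chi_1(y)|=e^{-\sigma}|\chi_2(x)-\chi_2(y)|\ge2e^{-\sigma}\cos(\pi\varepsilon)\,|\chi_1(x)-\chi_1(y)|.$$
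So $D=0$, and each abstract state is related to at most one point. This is impossible, because $p(x_0)$ has no atoms. □

*Proof of Theorem 5.3(2).* For $\alpha\ge1$, cut the circle open and apply Theorem 4.1. Now let $\alpha<1$, and suppose there is an exact abstraction of small resolution $\varepsilon<1/16$.

*Step 1: the abstract state determines the belief.* The function $e^{\mathrm i\pi y}-(1+\chi_1(y))/2$ vanishes to second order at $0$. Multiply it by a fixed cutoff that equals $1$ near $0$, rescaled to width $\ell$, and extend periodically to a function $R$. Then $\|R\|_{H^2}=O(\ell^{1/2})$, so we can fix $\ell$ with
$$\sum_j(1+|j|)|\hat R(j)|\le1/10.$$
Take the cutoff in the class $\mathcal C\{k!^s\}$, where $1<s<1/\alpha$. Then $|\hat R(j)|\le C'e^{-c'|j|^{1/s}}$ for some $C',c'>0$. The periodic function $G=(1+\chi_1)/2+R$ equals $e^{\mathrm i\pi y}$ near $0$.

Write $[\phi]_L=\sum_m|m||\hat\phi(m)|e^{L\sigma|m|^\alpha}$. Choose $L$ with $(L+1)2^{-\alpha}\le L$, and let $\mathcal F$ be the set of mean-zero $\phi$ with $[\phi]_L\le1$.

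On a fixed neighbourhood of $0$ we have $\chi_m(x)=T_m(2x)$, where $T_m=\chi_{m/2}$ for even $m$ and $T_m=\chi_{(m-1)/2}G$ for odd $m$. For odd $m$, the frequency $m_j=(m-1)/2+j$ satisfies
$$|m_j|\le|m|(1+|j|),\qquad|m_j|^\alpha\le|m/2|^\alpha+(1+|j|)^\alpha,\qquad|m_0|+|m_1|=|m|.$$
Consequently, for every $m\ne0$,
$$\frac{[T_m]_{L+1}}{[\chi_m]_L}\le\tfrac12e^{2(L+1)\sigma}+\sum_j(1+|j|)|\hat R(j)|\,e^{(L+1)\sigma(1+|j|)^\alpha}.$$
By dominated convergence, the right side is at most $3/4$ for small $\sigma$.

By translation and linearity, on any sufficiently small cell each $\phi\in\mathcal F$ equals $T(2x)$ for some $T$ with $[T]_{L+1}\le3/4$. Since $P\chi_m=e^{-\sigma|m|^\alpha}\chi_{2m}$, this is $\frac34P\psi+\mathrm{const}$ for some $\psi\in\mathcal F$. The family $\mathcal F$ contains a nonzero multiple of every $\chi_m$ with $m\ne0$. By Lemma A.4, each abstract state is related to at most one belief $\beta_i$. The lifting condition then shows that the span $\mathcal B$ of these beliefs satisfies $\mathcal BP\subseteq\mathcal B$.

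*Step 2: no such space exists.* Choose a basis of $\mathcal B$ among the $\beta_i$, say of size $n\ge1$. Each member is supported in a closed arc of length $\varepsilon$. At least $n/8$ of them are supported in one closed arc $J$ of length $1/4$.

The complement of $2J$ has length $1/2$. By averaging, it contains an open arc $I$ that meets at most $2n\varepsilon<n/8$ of the $n$ supporting arcs. The restriction of $\mathcal B$ to $I$ therefore has dimension less than $n/8$. So some nonzero $\nu\in\mathcal B$ supported in $J$ has $\nu P=0$ on $I$.

Doubling is injective on $J$, so the image $\nu'$ of $\nu$ is nonzero. Rotate so that $\nu'$ is supported in $[-1/4,1/4]$ and $I\subseteq(1/4,3/4)$. Rotating the contour in the Fourier inversion formula shows that the stable density on $\mathbb R$ is $\int_0^\infty\mu(u)e^{-u|y|}du$, where
$$\mu(u)=\tfrac1\pi e^{-\sigma'u^\alpha\cos(\pi\alpha/2)}\sin\big(\sigma'u^\alpha\sin(\pi\alpha/2)\big),\qquad\sigma'=\sigma(2\pi)^{-\alpha}.$$
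Summing over integer translates and convolving with $\nu'$ gives, for $1/4<z<3/4$,
$$\nu P(z)=\int_{\mathbb R}\frac{\mu(|u|)}{2\sinh(|u|/2)}\Big(\int e^{-uy}\,\nu'(dy)\Big)e^{u(z-1/2)}\,du.$$

This integral converges absolutely and is holomorphic for $1/4<\operatorname{Re}z<3/4$. It vanishes on $I$, and hence on the whole strip. Fourier uniqueness on the line $\operatorname{Re}z=1/2$ makes the integrand vanish almost everywhere. Since $\mu\ne0$ almost everywhere, the Laplace transform of $\nu'$ is zero. Thus $\nu'=0$, a contradiction. □
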